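# Noise takes the cube root of the curse of dimensionality in continuous time policy evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the sample complexity of continuous time policy evaluation grows with the state dimension $d$. The closed-loop drift is an unknown Lipschitz function, the reward is bounded and measurable, and the noise is additive with strength at least $\sigma$ in every direction. The initial law is an unknown mixture of Lipschitz images of a Gaussian. The estimated value function must be $\epsilon$-accurate along the whole of a fresh trajectory. We prove that the logarithm of the required number of rollouts is $\min\{d,\ \sigma^{-2}(d/\epsilon^2)^{1/3}\}$, up to logarithmic factors. Noise of constant strength therefore lowers the cost from $\exp(d^{1+o(1)})$ to $\exp(d^{1/3+o(1)})$, and no further. The upper bound uses only on-policy rollouts. The lower bound holds for smooth coefficients, even if rollouts can start anywhere and run forever.

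**Keywords:** Stochastic differential equations, policy evaluation, curse of dimensionality, minimax sample complexity.

## 1. Introduction

Fix a feedback controller in a controlled stochastic differential equation (SDE) with additive noise. The closed loop on $\mathbb R^d$ is

$$ds_t=\mu(s_t)\,dt+\Sigma\,dW_t,\qquad s_0\sim\rho, \tag{1}$$

where $W$ is a standard Wiener process. With the discount rate normalized to one, policy evaluation asks for an estimate of

$$v(s)=\mathbb E\Big[\int_0^\infty e^{-t}r(s_t)\,dt\,\Big|\,s_0=s\Big] \tag{2}$$

from rollouts, when $\mu,\Sigma,\rho$ and $r$ are unknown.

Robertson, Newton and Szepesvári (2026) showed that uniformly elliptic noise places $v$ in a Matérn reproducing kernel Hilbert space. Their algorithm, TAR, returns a function that is accurate at all times along a fresh trajectory, within a prescribed ball. They suggest that this approach mitigates the curse of dimensionality. However, it needs roughly $d/2$ derivatives of the coefficients, and its bound on the number of stored states is exponential in $d$.

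We ask how much of the curse the noise actually removes. We keep their guarantee, assume only a Lipschitz drift, and let $d$ grow. If the noise has strength $\sigma$ and the target accuracy is $\epsilon$, the logarithm of the sample complexity is, up to logarithmic factors,

$$\kappa:=\min\Big\{d,\ \frac1{\sigma^2}\Big(\frac d{\epsilon^2}\Big)^{1/3}\Big\}. \tag{3}$$

The exponent $1/3$ comes from a difficulty that Robertson et al. single out: in continuous time the drift reacts to the noise as it arrives, so transitions are not Gaussian. Informally, the noise moves the state by $\sigma\sqrt{dh}$ in time $h$. A Lipschitz drift can respond with a displacement of $\sigma h^{3/2}\sqrt d$, all in one direction, and this changes the value by about $h^{3/2}\sqrt d$. The reaction is thus negligible until $h\approx(\epsilon^2/d)^{1/3}$. As a result, $v$ is close to a Gaussian convolution of variance $\sigma^2h$, and learning such a function costs about $\exp(1/(\sigma^2h))$ samples.

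### Contributions

- We show that every value function in our class is uniformly within $O(h+h^{3/2}\sqrt d)$ of a bounded function convolved with $N(0,\sigma^2hI)$ (Theorem 8).
- We give an estimator that uses $\exp(\tilde O(\kappa))$ on-policy rollouts and needs no regularity of the reward (Theorem 9).
- We prove that $\exp(\tilde\Omega(\kappa))$ rollouts are necessary, even with arbitrary resets (Theorem 13).

### Related literature

The closest work is Robertson et al. (2026), from which we take the problem and the pathwise criterion. Zhu (2024) and Mou and Zhu (2024) study discretization and approximation errors in continuous time policy evaluation. Mou (2025, 2026) uses ellipticity to obtain statistical guarantees relative to a given function class. Those results do not say how large the class must be as $d$ grows. Qi (2026) uses elliptic smoothing to reduce the metric entropy of value functions, with bounds that remain exponential in $d$.

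Dimension-free or polynomial guarantees are known for other tasks. Monte Carlo estimates the value of one state at a dimension-free cost, and Belomestny (2026) studies when noise makes the optimal value of one state easy to estimate. Berner, Grohs and Jentzen (2020) learn solutions of Kolmogorov equations from polynomially many samples when the coefficients are affine and the data are approximable by small networks. Bizeul and Klartag (2025) learn Lipschitz functions from subexponentially many samples under log-concave laws with good polynomial approximation. The laws generated by (1) need not be log-concave. We know of no earlier subexponential upper bound or stretched-exponential lower bound for the problem studied here. Borrowed techniques are credited where they are used.

## 2. Preliminaries and problem formulation

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $\gamma$ for the standard Gaussian law, $Z$ for an independent vector with that law, and $\Phi$ for the standard normal distribution function. Total variation distance is denoted by $\mathrm{TV}$. Gaussian smoothing is the operator

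$$S_\tau g(s):=\mathbb E\,g(s+\tau Z).$$

If $|g|\le1$, then $S_\tau g$ is $1/\tau$-Lipschitz, because its derivative in a unit direction $u$ is $\mathbb E[g(s+\tau Z)\langle u,Z\rangle]/\tau$.

Fix an integer $K\ge2$ and a horizon $T\in(0,K]$. Constants $c,C>0$ depend only on $K$ and may change from line to line. In Sections 3 and 6 and Appendices A and C they are absolute. Let $\mathfrak M(d,\sigma)$ be the class of problems satisfying Assumptions 1–3.

**Assumption 1 (Lipschitz drift, bounded reward)** *The drift $\mu$ is $K$-Lipschitz and $\|\mu(0)\|\le K\sqrt d$. The reward $r:\mathbb R^d\to[-1,1]$ is measurable.*

**Assumption 2 (Uniformly elliptic additive noise)** *The $d\times d$ matrix $\Sigma$ is constant, and $\sigma^2I\preceq\Sigma\Sigma^\top\preceq K^2I$.*

**Assumption 3 (Initial law)** *The law $\rho$ is a mixture of at most $K$ laws of the form $F(G)$, where $G\sim N(0,I_d)$, $F$ is $K$-Lipschitz, and $\|F(0)\|\le K\sqrt d$.*

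Assumption 3 covers point masses, Gaussian mixtures, uniform laws on cubes and strongly log-concave laws (Caffarelli, 2000), at the stated scale. It excludes exponentially many isolated starting points, each of which could carry its own reward.

**Assumption 4 (Simulator)** *A call returns an independent trajectory of (1) and its rewards. The learner chooses adaptively whether it starts from $\rho$ or from a specified state. It may have any length.*

**Definition 1 (Sample complexity)** *An algorithm is $(\epsilon,\delta)$-accurate if, for every problem in $\mathfrak M(d,\sigma)$, with probability at least $1-\delta$ it returns a function $\hat v$ such that*

$$\mathbb P\big(\exists\,t\in[0,T]:\ |\hat v(s_t)-v(s_t)|>\epsilon\ \big|\ \hat v\big)\le\delta, \tag{4}$$

*where $(s_t)$ is a fresh trajectory started from $\rho$. Let $N(d,\sigma,\epsilon,\delta)$ be the least $n$ for which some $(\epsilon,\delta)$-accurate algorithm makes at most $n$ calls.*

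Put $\ell:=\log(d/(\sigma\epsilon\delta))$. Our main result combines Theorems 9 and 13.

**Theorem 2 (The cube root law)** *There is an absolute constant $d_0$ such that, for all $d\ge d_0$, $\sigma\in(0,1]$ and $\epsilon,\delta\in(0,1/10]$,*

$$\frac{c\,\kappa}{\log d}\ \le\ \log N(d,\sigma,\epsilon,\delta)\ \le\ C\,\kappa\,\ell^4 .$$

For fixed $\epsilon,\delta$ and $\sigma=d^{-a}$ with $a\ge0$, this gives

$$\log N=d^{\min\{1,\ 1/3+2a\}+o(1)}.$$

Noise therefore starts to reduce the exponent exactly at strength $d^{-1/3}$.

**Remark 3** *Our class and that of Robertson et al. are not nested. They allow state-dependent noise and any initial law of bounded support, while we require far less smoothness. Our hard instances satisfy both sets of assumptions. They have $\Sigma=\sigma I$, so Theorem 2 also holds when the noise is known to be exactly $\sigma\,dW_t$.*

## 3. Gaussian smoothing of Lipschitz images

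The law of the state is unknown, so we need one finite dictionary that approximates smoothed functions under every law that could arise.

**Definition 4** *For $\Lambda\ge1$ and an integer $Q$, a $(\Lambda,Q)$-law on $\mathbb R^p$ is a mixture of at most $Q$ laws of the form $F(G)$, where $G\sim N(0,I_Q)$, $F$ is $\Lambda$-Lipschitz, and $\|F\|\le Q$ everywhere.*

**Proposition 5 (Entropy after smoothing)** *Let $Q\ge\max\{p,8\}$. The $(\Lambda,Q)$-laws on $\mathbb R^p$ can be partitioned into at most $\exp\exp(C\Lambda^2\log^4Q)$ classes so that any two laws $\nu,\nu'$ in one class satisfy $\mathrm{TV}(\nu*\gamma,\nu'*\gamma)\le1/Q$.*

This proposition is a tool, and we claim no priority for it. A full proof is in Appendix A.

**Corollary 6 (A universal dictionary)** *Let $\tau\in(0,1]$ and $Q\ge\max\{d,8,1/\tau\}$. There is a family $\mathcal F$ of at most $\exp\exp(C\Lambda^2\tau^{-2}\log^4Q)$ functions $\mathbb R^d\to[-1,1]$, each $1/\tau$-Lipschitz, with the following property. For every $(\Lambda,Q)$-law $\nu$ and every measurable $g$ with $|g|\le1$,*

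$$\min_{f\in\mathcal F}\int(f-S_\tau g)^2\,d\nu\le1/Q .$$

**Proof** Associate to a pair $(\nu,g)$ the law of

$$\big(X/\tau,\ X/\tau,\ \arcsin(S_\tau g(X)/2)\big),\qquad X\sim\nu .$$

This is a $(2\Lambda/\tau,18Q^2)$-law on $\mathbb R^{2d+1}$. Partition the pairs using Proposition 5. From each nonempty class choose one pair $(\nu',g')$, and put $S_\tau g'$ in $\mathcal F$.

Let $(\nu,g)$ be in the class of $(\nu',g')$. Denote their associated vectors, after adding standard Gaussian noise, by $Y$ and $Y'$. Define

$$H(y_1,y_2,y_3)=\big(2\sqrt e\,\sin y_3-g'(\tau y_1)\big)\big(g(\tau y_2)-g'(\tau y_2)\big),$$

so that $|H|\le9$. The three components are independent given $X$, and $\mathbb E\sin(a+Z)=e^{-1/2}\sin a$. Hence

$$\mathbb EH(Y)=\int(S_\tau g-S_\tau g')^2\,d\nu,\qquad \mathbb EH(Y')=0 .$$

The difference is at most $18\,\mathrm{TV}(Y,Y')\le1/Q$. ■

## 4. The smoothing scale of a value function

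Let $P_t$ be the transition semigroup of (1). We first recall a dimension-free gradient bound. Its proof is the coupling by change of measure of Arnaudon, Thalmaier and Wang (2006).

**Lemma 7** *Under Assumptions 1 and 2, $|v|\le1$ and $v$ is $3(K+1)/\sigma$-Lipschitz.*

**Proof** Let $t\le1$, start $(s_u)$ at $x$, and set $s'_u=s_u+(1-u/t)(y-x)$. Then $s'_0=y$, $s'_t=s_t$, and

$$ds'_u=\mu(s'_u)\,du+\Sigma(dW_u+\vartheta_u\,du),\qquad\|\vartheta_u\|\le\frac{(K+1)\|x-y\|}{\sigma t}.$$

Girsanov's theorem and Pinsker's inequality give, whenever $|f|\le1$,

$$|P_tf(x)-P_tf(y)|\le\frac{(K+1)\|x-y\|}{\sigma\sqrt t}.$$

For $t>1$ write $P_t=P_1P_{t-1}$. Now use $v=\int_0^\infty e^{-t}P_tr\,dt$ and $\int_0^\infty e^{-t}\min\{t,1\}^{-1/2}dt\le3$. ■

On its own, this bound gives $\|v-S_\tau v\|_\infty\le C\tau\sqrt d/\sigma$, which is useful only for $\tau^2\lesssim\sigma^2/d$. At that scale Corollary 6 gains nothing. The dynamics allow a much larger scale.

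**Theorem 8 (Value functions are nearly Gaussian convolutions)** *Under Assumptions 1 and 2, for every $h\in(0,1]$ there is a measurable $g:\mathbb R^d\to[-1,1]$ with*

$$\|v-S_{\sigma\sqrt h}\,g\|_\infty\le2h+Ch^{3/2}\sqrt d . \tag{5}$$

**Proof** We use a Lie–Trotter splitting that moves the isotropic part of the noise to the start of the interval. Realize $\Sigma W$ as $\sigma B+\Gamma B'$, where $B,B'$ are independent Wiener processes and $\Gamma=(\Sigma\Sigma^\top-\sigma^2I)^{1/2}$. Let $y_t(a)$ be the pathwise solution of

$$y_t=a+\int_0^t\mu(y_u)\,du+\Gamma B'_t,$$

and define $g(a)=\mathbb E\,v(y_h(a))$. By independence,

$$S_{\sigma\sqrt h}\,g(x)=\mathbb E\,v\big(y_h(x+\sigma B_h)\big).$$

Start $(s_t)$ at $x$, and abbreviate $y_t=y_t(x+\sigma B_h)$. Then

$$s_t-y_t=\sigma(B_t-B_h)+I_t,\qquad I_t:=\int_0^t\big(\mu(s_u)-\mu(y_u)\big)\,du .$$

It follows that $\|I_t\|\le K\int_0^t(\sigma\|B_u-B_h\|+\|I_u\|)\,du$. Since $s_h-y_h=I_h$, Grönwall's inequality gives

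$$\mathbb E\|s_h-y_h\|\le Ke^K\sigma\int_0^h\mathbb E\|B_u-B_h\|\,du\le Ke^K\sigma h^{3/2}\sqrt d .$$

Lemma 7 now yields $\|P_hv-S_{\sigma\sqrt h}\,g\|_\infty\le Ch^{3/2}\sqrt d$. Finally, the Bellman equation $v=\int_0^he^{-t}P_tr\,dt+e^{-h}P_hv$ gives $\|v-P_hv\|_\infty\le2h$. ■

## 5. CAS: an estimator with subexponential sample complexity

### 5.1. Parameters

Set $\eta=\epsilon/8$. We choose a known scale $\tau$, and a surrogate $\bar v$ that appears only in the analysis.

- If $\kappa<d$, then $\epsilon>1/d$. Take $h=c(\epsilon^2/d)^{1/3}\le c\epsilon$, with $c$ small enough that (5) is at most $\eta$. Put $\tau=\sigma\sqrt h$ and $\bar v=S_\tau g$. Then $\tau^{-2}\le C\kappa$.
- If $\kappa=d$, put $\tau=\sigma/(3K+3)$ and $\bar v=v$.

In both cases $\bar v$ is $1/\tau$-Lipschitz, $|\bar v|\le1$, and $\|v-\bar v\|_\infty\le\eta$. For a sufficiently large $C_1=C_1(K)$, let

$$M=\Big\lceil\frac{C_1d^2}{\delta\eta^4\tau^4}\Big\rceil,\qquad\zeta=\frac{\delta\eta}{30(M+1)},\qquad Q=\Big\lceil\frac{C_1d^2}{\tau^2\zeta^2}\Big\rceil . \tag{6}$$

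The logarithms of $M$, $1/\zeta$ and $Q$ are at most $C\ell$. Let $t_j=jT/M$ for $0\le j\le M$, and let $\pi$ be the average of the laws of $s_{t_0},\dots,s_{t_M}$.

### 5.2. CAS

Cover And Select (CAS) collects Monte Carlo returns and then chooses an element of a fixed dictionary. Its selection rule is a minimum-distance rule in the style of Yatracos (1985). Following Amortila, Cao and Krishnamurthy (2024), it tests only on sets where two candidates differ substantially. This keeps the approximation error $\eta$ from being amplified on rarely visited states.

> **Algorithm 1** Cover And Select (CAS)
>
> **inputs:** $d,\sigma,\epsilon,\delta,K,T$.
>
> 1. Let $\mathcal F$ be the dictionary of Proposition 10, and set $n=\lceil8\zeta^{-2}\log(4|\mathcal F|^2/\delta)\rceil$.
> 2. For $i=1,\dots,n$, sample a rollout from $\rho$ and an independent uniform $j\in\{0,\dots,M\}$. Record
> $$X_i=s_{t_j},\qquad R_i=\int_0^{\log(1/\eta)}e^{-u}r(s_{t_j+u})\,du .$$
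> 3. Let $\mathcal A=\big\{\{f-f'>5\eta\}:f,f'\in\mathcal F\big\}$, and let $\hat\pi$ be the empirical law of the $X_i$.
> 4. **return** a minimizer $\hat v\in\mathcal F$ of
> $$\mathrm{err}(f):=\max_{A\in\mathcal A}\Big(\Big|\frac1n\sum_{i=1}^n(f(X_i)-R_i)\mathbf 1_A(X_i)\Big|-2\eta\,\hat\pi(A)\Big).$$

CAS is a statistical procedure, and we make no claim of computational efficiency.

### 5.3. Performance guarantee for CAS

**Theorem 9 (Upper bound)** *For $\sigma\in(0,1]$ and $\epsilon,\delta\in(0,1/10]$, CAS is $(\epsilon,\delta)$-accurate. It uses at most $\exp(C\kappa\ell^4)$ rollouts, each started from $\rho$ and of length at most $T+\log(8/\epsilon)$.*

The theorem follows from three propositions, which are proved in Appendix B.

**Proposition 10 (Cover)** *There is a family $\mathcal F$ of at most $\exp\exp(C\kappa\ell^4)$ functions $\mathbb R^d\to[-1,1]$, each $1/\tau$-Lipschitz, that depends only on the inputs of CAS. For every problem in $\mathfrak M(d,\sigma)$, some $f^\star\in\mathcal F$ satisfies $\int|f^\star-\bar v|\,d\pi\le\zeta$.*

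**Proposition 11 (Selection)** *With probability at least $1-\delta$, $\pi(|\hat v-\bar v|>6\eta)\le15\zeta/\eta$.*

**Proposition 12 (Motion between grid times)** *With probability at least $1-\delta/2$, a trajectory started from $\rho$ satisfies $\|s_t-s_{t_j}\|\le\eta\tau/2$ for all $j<M$ and all $t\in[t_j,t_{j+1}]$.*

**Proof of Theorem 9** The bound on $n$ follows from (6) and Proposition 10. Fix an output $\hat v$ satisfying the conclusion of Proposition 11. A fresh trajectory has $|\hat v-\bar v|(s_{t_j})>6\eta$ for some $j$ with probability at most $15(M+1)\zeta/\eta=\delta/2$.

The function $\hat v-\bar v$ is $2/\tau$-Lipschitz. By Proposition 12, with probability at least $1-\delta$ we therefore have $|\hat v-\bar v|(s_t)\le7\eta$ throughout $[0,T]$. Adding $\|v-\bar v\|_\infty\le\eta$ gives (4). ■

## 6. A matching lower bound

**Theorem 13 (Lower bound)** *In the parameter range of Theorem 2, every $(\epsilon,\delta)$-accurate algorithm needs at least $\exp(c\kappa/\log d)$ calls. This remains true if accuracy is required only at time zero, $r$ and $\Sigma=\sigma I$ are known, $\mu$ and $r$ are $C^\infty$, and $\rho$ is supported in the ball of radius $3\sqrt d$.*

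The construction hides a sign in the fine structure of the initial state. The sign cannot be decoded from few rollouts, and the noise soon blurs it. Before that happens, the drift reads it and copies it into the coordinate that determines the reward.

### 6.1. The hard instances

We fix an absolute constant $C_\star\ge1$ in Proposition 14, and then an absolute constant $c_0\le1/4$ in Proposition 15. Put

$$m=\lfloor c_0\kappa\rfloor,\qquad k=\Big\lfloor\frac m{\log d}\Big\rfloor,\qquad J=\Big\lfloor\frac d{4m}\Big\rfloor,\qquad D=\frac{\sqrt J}{20C_\star}.$$

Since $d^{1/3}\le\kappa\le d$, for large $d$ we have $m\ge k\ge d^{1/4}$ and $d/8\le mJ\le d/4$. Split the state as

$$s=(x,z,y,w)\in\mathbb R\times(\mathbb R^k)^J\times(\mathbb R^m)^J\times\mathbb R^p,\qquad p=d-1-(k+m)J\ge d/3 .$$

**The code.** Fix a smooth curve $\psi$ from $\mathbb R$ to the unit sphere of $\mathbb R^3$ with the following properties:

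- It equals $e_1$ on $(-\infty,-2]$, $e_2$ on $[-1,1]$, and $e_3$ on $[2,\infty)$.
- It lies in $\mathrm{span}(e_1,e_2)$ on $[-2,-1]$ and in $\mathrm{span}(e_2,e_3)$ on $[1,2]$.

For $a\in\mathbb R^k$, define the unit vector $\Psi(a)=\psi(a_1)\otimes\dots\otimes\psi(a_k)$. Let $\Xi_1,\dots,\Xi_J$ be independent $m\times3^k$ matrices with independent $N(0,1/m)$ entries, and set

$$\phi(z)=C_\star^{-1}\big(\Xi_1\Psi(z_1),\dots,\Xi_J\Psi(z_J)\big).$$

**The initial law.** Let the coordinates of $z$ be independent standard Gaussians clipped to $[-2,2]$, and let $\xi$ be an independent uniform sign. Given $\Xi$, take $\rho$ to be the law of

$$s_0=(0,\ z,\ \xi\phi(z),\ 0). \tag{7}$$

**The dynamics and reward.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1/2]$, $\chi=0$ on $[1,\infty)$, and $|\chi'|\le3$. Only the $x$ coordinate has a drift, which is

$$b(z,y,w)=\frac D8\Big[\chi\Big(\frac{\|(y-\phi(z),w)\|}D\Big)-\chi\Big(\frac{\|(y+\phi(z),w)\|}D\Big)\Big]. \tag{8}$$

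Take $\Sigma=\sigma I$ and $r(s)=2\Phi(x/\sigma)-1$. The coordinate $w$ acts as a clock, since $b=0$ whenever $\|w\|\ge D$.

### 6.2. Proof of the lower bound

The next three propositions are proved in Appendix C. Terms $o(1)$ tend to zero as $d\to\infty$, uniformly in the other parameters.

**Proposition 14 (Admissibility)** *Let $\mathcal E$ be the event that $\phi$ is $1$-Lipschitz and $\|\phi(0)\|\le\sqrt d$. If $C_\star$ is large enough, then $\mathbb P(\mathcal E)=1-o(1)$. On $\mathcal E$, the instance belongs to $\mathfrak M(d,\sigma)$ and has the smoothness and support stated in Theorem 13. Moreover, $\mathbb P(\|\phi(z)\|<10D)\le e^{-cd}$ for each fixed $z$.*

**Proposition 15 (The value reveals the sign)** *Suppose $c_0$ is small enough and $d$ is large enough. On $\mathcal E$, every state (7) with $\|\phi(z)\|\ge10D$ satisfies $\xi\,v(s_0)>\epsilon$.*

**Proposition 16 (The data do not reveal the sign)** *Suppose an algorithm makes at most $e^{k/100}$ calls and returns $\hat v$. For a fresh state (7), $\mathbb P(\xi\,\hat v(s_0)\le0)\ge1/2-o(1)$, where the probability includes the draw of $\Xi$.*

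**Proof of Theorem 13** Suppose an $(\epsilon,\delta)$-accurate algorithm makes at most $e^{k/100}$ calls. The three propositions give

$$\mathbb P\big(\mathcal E\ \text{ and }\ |\hat v(s_0)-v(s_0)|>\epsilon\big)\ge1/2-o(1).$$

For every instance on $\mathcal E$, accuracy bounds the probability of this error by $2\delta\le1/5$. This is a contradiction for large $d$. Since $k\ge c\kappa/\log d$, the theorem follows. ■

## 7. Conclusions

For Lipschitz drifts and additive noise, the logarithmic sample complexity of pathwise policy evaluation is $\min\{d,\sigma^{-2}(d/\epsilon^2)^{1/3}\}$, up to logarithmic factors. Both bounds are governed by the time the drift needs to react to the noise. At this resolution, resets give no advantage over on-policy data.

Several questions remain open. Our lower bound uses an unknown initial law with two components, so the exponent may be smaller for a known Gaussian start or after a burn-in period. Theorem 8 uses additivity of the noise, and we do not know the exponent when the controller also affects the diffusion coefficient. It would also be interesting to know whether computation, as well as sampling, can be subexponential in $d$.

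## Appendix A. Proof of Proposition 5, the entropy bound

Say that $X$ is *$\theta$-Poincaré* if $\operatorname{Var}f(X)\le\theta^2\,\mathbb E\|\nabla f(X)\|^2$ for all smooth $f$. Summing over entries extends this to tensor-valued $f$. By the Gaussian Poincaré inequality, a $\theta$-Lipschitz image of a standard Gaussian is $\theta$-Poincaré.

We first show that, for small $\theta$, a few moments determine the smoothed law. Iterating the Poincaré inequality on polynomials with centered derivatives follows Kothari and Steinhardt (2017) and Liu and Li (2022). Approximating a score by polynomials and then applying Girsanov's theorem follows work on diffusion models (Chen et al., 2023; Gatmiry, Kelner and Lee, 2024). In this appendix $k$ denotes a polynomial degree.

### A.1. Polynomial approximation of the posterior mean

**Lemma 17** *Let $X\in\mathbb R^p$ be bounded and $\theta$-Poincaré, with $\theta^2\le1/(32k)$, and let $Y=X+Z$. Each coordinate of $\mathbb E[X\mid Y]$ is within $\theta^22^{-k}$ in $L^2$ of a polynomial in $Y$ of degree at most $k$.*

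**Proof** Consider the first coordinate. Let $f(Y)$ be the residual of $\mathbb E[X_1\mid Y]$ after orthogonal projection onto these polynomials. Put

$$\bar f=S_1f,\qquad a_j=\mathbb E\nabla^j\bar f(X),\qquad b_j=\big(\mathbb E\|\nabla^j\bar f(X)\|^2\big)^{1/2}.$$

For $q$ of polynomial growth, Parseval's identity in the Hermite basis, applied conditionally on $X$, gives

$$\mathbb E[f(Y)q(Y)]=\sum_{i\ge0}\frac1{i!}\,\mathbb E\big\langle\nabla^i\bar f(X),\nabla^iS_1q(X)\big\rangle . \tag{9}$$

Taking $q=f$ shows that $b_j^2\le j!\,\mathbb Ef(Y)^2$.

We claim that $b_j\le2\theta b_{j+1}$ for $1\le j\le k$. Assume this for all smaller indices. Choose a polynomial $P$ of degree at most $j$ with $\nabla^jP=a_j$ and $\mathbb E\nabla^iP(X)=0$ for all $i<j$. To construct it, start from $\langle a_j,x^{\otimes j}\rangle/j!$ and subtract homogeneous terms of degrees $j-1,\dots,0$ in turn. Repeated use of the Poincaré inequality gives

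$$\big(\mathbb E\|\nabla^iP(X)\|^2\big)^{1/2}\le\theta^{j-i}\|a_j\| .$$

For $i<j$, the tensor $\nabla^iP(X)$ is centered. Cauchy–Schwarz and the Poincaré inequality for $\nabla^i\bar f$ therefore give

$$\big|\mathbb E\langle\nabla^i\bar f(X),\nabla^iP(X)\rangle\big|\le\theta^{j-i+1}b_{i+1}\|a_j\| .$$

The operator $S_1$ is a bijection on polynomials of degree at most $j$. Apply (9) with $q=S_1^{-1}P$. The left side vanishes and the term $i=j$ equals $\|a_j\|^2/j!$. Using $j!/i!\le j^{j-i}$ and the induction hypothesis, we get

$$\|a_j\|\le\sum_{i=0}^{j-1}j^{j-i}\theta^{j-i+1}(2\theta)^{j-i-1}b_j=\frac{b_j}2\sum_{l=1}^j(2j\theta^2)^l\le\frac{b_j}2 .$$

The Poincaré inequality also gives $b_j\le\|a_j\|+\theta b_{j+1}$. This proves the claim.

Since $(k+1)!\le(2k)^k$, it follows that

$$b_1\le(2\theta)^kb_{k+1}\le(8k\theta^2)^{k/2}\|f(Y)\|_{L^2}\le2^{-k}\|f(Y)\|_{L^2}.$$

Finally, $\|f(Y)\|_{L^2}^2=\mathbb E[X_1f(Y)]=\operatorname{Cov}(X_1,\bar f(X))\le\theta^2b_1$. ■

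### A.2. Moments determine the smoothed law

**Lemma 18** *Let $Q\ge\max\{p,k,8\}$. Suppose $X,X'\in\mathbb R^p$ have norm at most $Q$ and are $\theta$-Poincaré, with $\theta^2\le1/(32k)$. Put $\Delta=\max_{|\alpha|\le2k}|\mathbb EX^\alpha-\mathbb E(X')^\alpha|$. Then*

$$\mathrm{TV}(X+Z,X'+Z)\le\sqrt p\,2^{-k}+Q^{Ck}\sqrt\Delta .$$

**Proof** For $u\in(0,1]$, let $Y_u=\sqrt uX+Z$ and $e_u(y)=\mathbb E[X\mid Y_u=y]$. Let $q_u$ minimize

$$\mathcal R_u(q)=\mathbb E\|X-q(Y_u)\|^2$$

over vector-valued polynomials of degree at most $k$. Use primes for the same objects built from $X'$. Lemma 17, applied to $\sqrt uX$, gives

$$\mathbb E\|(e_u-q_u)(Y_u)\|^2\le p\,u\,\theta^44^{-k}\le p\,4^{-k}, \tag{10}$$

and the same holds with primes.

Next we bound the coefficients of $q_u$. Since $\mathbb E\|q_u(Y_u)\|^2\le Q^2$, there is a point $a$ with $\|a\|\le Q$ and $\mathbb E\|q_u(a+Z)\|^2\le Q^2$. The orthonormal Hermite coefficients of $q_u(a+\cdot)$ are thus at most $Q$, and there are at most $p(p+1)^k$ of them. Expanding and translating shows that the absolute monomial coefficients of $q_u$ sum to at most $Q^{Ck}$. The same bound, with a larger $C$, holds for the polynomial

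$$x\mapsto\mathbb E\|x-q_u(\sqrt ux+Z)\|^2,$$

which has degree at most $2k$. The argument also applies to $q'_u$. Hence $|\mathcal R_u(q)-\mathcal R'_u(q)|\le Q^{Ck}\Delta$ for $q\in\{q_u,q'_u\}$, and so

$$\mathcal R'_u(q_u)\le\mathcal R'_u(q'_u)+2Q^{Ck}\Delta .$$

Subtracting $\mathbb E\|X'-e'_u(Y'_u)\|^2$ from both sides gives

$$\mathbb E\|(e'_u-q_u)(Y'_u)\|^2\le p\,4^{-k}+2Q^{Ck}\Delta . \tag{11}$$

Let $U_u=uX+B_u$, where $B$ is an independent Wiener process. The posterior of $X$ given this path up to time $u$ depends only on $U_u$. By the innovation theorem (Liptser and Shiryaev, 2001, Chapter 7), $U$ solves an SDE with unit diffusion and bounded drift $e_u(U_u/\sqrt u)$. The same holds for $U'$ with $e'_u$.

Let $\mathbb Q$ be the path law, started at zero, with unit diffusion and drift $\Pi q_u(\cdot/\sqrt u)$. Here $\Pi$ projects onto the ball of radius $Q$, which contains the values of $e_u$ and $e'_u$. For bounded drifts, Girsanov's theorem identifies relative entropy with half the expected integral of the squared drift difference. Thus (10) and (11) give

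$$\mathrm{KL}(U\,\|\,\mathbb Q)\le\tfrac12p\,4^{-k},\qquad\mathrm{KL}(U'\,\|\,\mathbb Q)\le\tfrac12p\,4^{-k}+Q^{Ck}\Delta .$$

Apply Pinsker's inequality twice and take the marginals at $u=1$. ■

### A.3. Counting the laws

**Proof of Proposition 5** Put $k=\lceil\log_2(4Q^{3/2})\rceil\le Q$ and $a=1/(32k\Lambda^2)$. Then $\sqrt p\,2^{-k}\le1/(4Q)$.

First consider a single component $F(G)$. Write $G=\sqrt{1-a}\,G_0+\sqrt a\,G_1$ with independent standard Gaussians. Conditionally on $G_0$, the vector $F(G)$ is $\theta$-Poincaré with $\theta^2=a\Lambda^2=1/(32k)$.

For $|\alpha|\le2k$, expand the monomial $F^\alpha=\sum_\beta c_{\alpha\beta}H_\beta$ in the orthonormal Hermite basis. Then $\sum_\beta c_{\alpha\beta}^2\le Q^{4k}$, and Mehler's formula gives

$$\mathbb E[F(G)^\alpha\mid G_0]=\sum_\beta(1-a)^{|\beta|/2}c_{\alpha\beta}H_\beta(G_0).$$

Let $L=\lceil C_2a^{-1}k\log Q\rceil$, so that $L\le C\Lambda^2\log^3Q$. Classify $F$ by rounding down to multiples of $Q^{-2L}$ all the $c_{\alpha\beta}$ with $|\alpha|\le2k$ and $|\beta|\le L$.

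Suppose $F$ and $F'$ are in the same class. Let $\Delta(G_0)$ be the largest difference between their conditional moments of order at most $2k$. Then

$$\mathbb E\Delta(G_0)^2\le(Q+1)^{2k}\big((Q+1)^LQ^{-4L}+4Q^{4k}e^{-aL}\big)\le Q^{(9-C_2)k}.$$

Apply Lemma 18 conditionally on $G_0$ and average. If $C_2$ is a large enough absolute constant,

$$\mathrm{TV}\big(F(G)+Z,F'(G)+Z\big)\le\frac1{4Q}+Q^{Ck}\big(\mathbb E\Delta(G_0)^2\big)^{1/4}\le\frac1{2Q}.$$

For a mixture, fix a representation with exactly $Q$ components, allowing zero weights. Record the class of each component, and round each weight down to a multiple of $Q^{-2}$. The weights contribute at most another $1/(2Q)$ to the total variation distance.

In all, we have recorded at most $Q(Q+1)^{2k+L}+Q$ numbers, each with at most $Q^{CL}$ possible values. The number of classes is therefore at most $\exp\exp(CL\log Q)$. ■

## Appendix B. Proofs of Propositions 10–12

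By Grönwall's inequality,

$$\sup_{t\le T}\|s_t\|\le C\Big(\|s_0\|+\sqrt d+\sup_{t\le T}\|W_t\|\Big).$$

Assumption 3 and Doob's inequality then give

$$\mathbb E\sup_{t\le T}\|s_t\|^4\le Cd^2 . \tag{12}$$

**Proof of Proposition 10** By (6), $Q\ge\max\{3d,8,1/\tau,K(M+1)\}$.

Suppose first that $\kappa<d$. Let $W'$ be the piecewise linear interpolation of $W$ on $q=\lfloor Q/d\rfloor-1\ge Q/(3d)$ equal subintervals of $[0,T]$. Let $s'$ solve (1) pathwise, with $W'$ in place of $W$ and the same initial state. Grönwall's inequality gives

$$\mathbb E\|s_t-s'_t\|\le Ke^{KT}\sup_{u\le T}\mathbb E\|W_u-W'_u\|\le C\sqrt{d/q}\le Cd/\sqrt Q .$$

The path $W'$ is a linear function of a standard Gaussian vector $G'\in\mathbb R^{qd}$, and $\sup_t\|W'_t\|\le\sqrt T\|G'\|$ by Cauchy–Schwarz. Within each component of $\rho$, Grönwall's inequality thus shows that $s'_t$ is a $\Lambda$-Lipschitz function of $(q+1)d\le Q$ standard Gaussians, with $\Lambda=2K^2e^{K^2}$.

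Let $\Pi$ project onto the ball of radius $Q$, and let $\nu$ be the average of the laws of $\Pi s'_{t_j}$. This is a $(\Lambda,Q)$-law. By (12),

$$\mathbb E\|s_t-\Pi s'_t\|\le\mathbb E\|s_t\|^2/Q+\mathbb E\|s_t-s'_t\|\le Cd/\sqrt Q .$$

Take $\mathcal F$ from Corollary 6. It has the required size because $\tau^{-2}\le C\kappa$ and $\log Q\le C\ell$. Choose $f^\star\in\mathcal F$ with $\int(f^\star-\bar v)^2d\nu\le1/Q$. Since $f^\star-\bar v$ is $2/\tau$-Lipschitz,

$$\int|f^\star-\bar v|\,d\pi\le\frac1{\sqrt Q}+\frac{Cd}{\tau\sqrt Q}\le\zeta$$

when $C_1$ is large enough.

Now suppose that $\kappa=d$. Take a $\tau/(4Q)$-net of the ball of radius $Q$ with at most $(12Q^2/\tau)^d$ points. Classify the $1/\tau$-Lipschitz functions $\mathbb R^d\to[-1,1]$ by rounding their values on the net down to multiples of $1/(2Q)$. Let $\mathcal F$ contain one function from each class, so that $|\mathcal F|\le\exp\exp(Cd\ell)$. The representative of $\bar v$ is within $1/Q$ of it on the ball. By (12), its $L^1(\pi)$ error is at most $1/Q+Cd/Q^2\le\zeta$. ■

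**Proof of Proposition 11** By the Markov property, $|\mathbb E[R_i\mid X_i]-v(X_i)|\le\eta$. Hence every measurable set $A$ satisfies

$$\big|\mathbb E[(f^\star(X_i)-R_i)\mathbf 1_A(X_i)]\big|\le\zeta+2\eta\,\pi(A).$$

Apply Hoeffding's inequality to $\mathbf 1_A(X_i)$ and to $(f^\star(X_i)-R_i)\mathbf 1_A(X_i)$, for every $A\in\mathcal A$. All these empirical means are within $\zeta$ of their expectations, except with probability $4|\mathcal F|^2e^{-n\zeta^2/8}\le\delta$. On this event,

$$\mathrm{err}(\hat v)\le\mathrm{err}(f^\star)\le2\zeta+2\eta\zeta\le3\zeta .$$

The set $A=\{\hat v-f^\star>5\eta\}$ belongs to $\mathcal A$, so

$$5\eta\,\hat\pi(A)\le\frac1n\sum_i(\hat v-f^\star)(X_i)\mathbf 1_A(X_i)\le4\eta\,\hat\pi(A)+6\zeta .$$

Thus $\pi(A)\le7\zeta/\eta$. The same bound holds for $\{f^\star-\hat v>5\eta\}$. Markov's inequality gives $\pi(|f^\star-\bar v|>\eta)\le\zeta/\eta$, and adding the three bounds proves the claim. ■

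**Proof of Proposition 12** By (12), the linear growth of $\mu$ and Doob's inequality,

$$\mathbb E\sup_{t\in[t_j,t_{j+1}]}\|s_t-s_{t_j}\|^4\le Cd^2/M^2 .$$

Markov's inequality and a union bound show that the failure probability is at most $Cd^2/(M\eta^4\tau^4)$. This is at most $\delta/2$ when $C_1$ is large enough. ■

## Appendix C. Proofs of Propositions 14–16

### C.1. The code is Lipschitz

The argument is a random projection bound for a manifold, in the spirit of Baraniuk and Wakin (2009). We use the following consequence of Chevet's inequality, Dudley's inequality and Gaussian concentration (Vershynin, 2018, Chapters 5 and 8). Suppose $\Xi$ has $m$ rows and independent $N(0,1/m)$ entries. Suppose $\mathcal T$ lies in the centered ball of radius $R$ and has covering numbers $\mathcal N(\mathcal T,t)$. Then, with probability at least $1-e^{-m}$,

$$\sup_{q\in\mathcal T}\|\Xi q\|\le CR+\frac C{\sqrt m}\int_0^{2R}\sqrt{\log\mathcal N(\mathcal T,t)}\,dt . \tag{13}$$

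**Proof of Proposition 14** Since $\langle\psi,\psi'\rangle=0$, the partial derivatives of $\Psi$ are mutually orthogonal. Each has norm at most $C$, so the set

$$\mathcal T=\{\partial_u\Psi(a):\ a\in[-2,2]^k,\ \|u\|=1\}$$

lies in a ball of absolute radius. It contains every unit directional derivative of $\Psi$ on $\mathbb R^k$, because $\psi$ is constant on each side of $[-2,2]$.

The second partial derivatives of $\Psi$ also have norm at most $C$. Thus $(a,u)\mapsto\partial_u\Psi(a)$ is $Ck$-Lipschitz, and $\mathcal N(\mathcal T,t)\le(Ck^2/t)^{2k}$ on the range of integration in (13). The integral is at most $C\sqrt{k\log k}\le C\sqrt m$. For an absolute $C_\star$, all $J$ maps $\Xi_i\Psi$ are therefore $C_\star$-Lipschitz, except with probability $Je^{-m}=o(1)$. They act on disjoint blocks, so $\phi$ is then $1$-Lipschitz.

For fixed $z$, the variable $C_\star^2m\|\phi(z)\|^2$ is chi-squared with $mJ\ge d/8$ degrees of freedom. It lies in $[mJ/4,\,4mJ]$ except with probability $e^{-cd}$. In that case $10D\le\|\phi(z)\|\le\sqrt d$. This proves both probability bounds.

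On $\mathcal E$, the maps $(z,y,w)\mapsto(y\mp\phi(z),w)$ are $\sqrt2$-Lipschitz. Hence $b$ is $3\sqrt2/4$-Lipschitz, and $b(0)=0$. It is smooth because $\chi$ is constant near zero. Each of the two components of (7) is generated by a $\sqrt2$-Lipschitz map whose value at zero has norm at most $\sqrt d$. Finally, $\|z\|\le2\sqrt{kJ}\le\sqrt d$ and $\|\phi(z)\|\le2\sqrt d$ on the support, so $\|s_0\|\le3\sqrt d$. ■

### C.2. The drift acts briefly

The process $(z_t,y_t,w_t)$ equals its initial value plus $\sigma B_t$, where $B$ is a standard Wiener process in dimension $d-1$. Set

$$t_-=\frac{D^2}{32\sigma^2d},\qquad t_+=\frac{32D^2}{\sigma^2d}.$$

**Lemma 19** *For large $d$, the following hold from every starting state.*

1. *With probability at least $1-e^{-cd}$, $\|w_t\|\ge D$ for all $t\ge t_+$.*
2. *With probability at least $1-e^{-cm}$, $\|z_t-z_0\|_\infty\le1$ at every time $t$ for which $\|w_t\|<D$.*

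**Proof** A Gaussian of fixed covariance gives a centered ball the most mass when its mean is zero (Anderson's inequality). Since $p\ge d/3$,

$$\mathbb P(\|w_{t_+}\|\le2D)\le\mathbb P(\chi^2_p\le d/8)\le e^{-cd},$$

where $\chi_p^2$ is a chi-squared variable. A Wiener process in $\mathbb R^p$ started outside radius $2D$ ever reaches radius $D$ with probability at most $2^{2-p}$. This proves the first claim.

We also have $\sigma^2t_+\le1/(50m)$. By the Gaussian maximal inequality, some coordinate of $z$ moves by more than one before time $t_+$ with probability at most $2de^{-25m}$. Together with the first claim and $d^{1/4}\le m\le d$, this proves the second. ■

**Proof of Proposition 15** The drift is odd in $y$ and the reward is odd in $x$, so it suffices to treat $\xi=1$. Doob's inequality, applied to $\exp(\|B_t\|^2/(4u))$, gives

$$\mathbb P\Big(\sup_{t\le u}\|B_t\|>2\sqrt{du}\Big)\le2^{d/2}e^{-d}.$$

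Let $\Omega$ be the event that $\sup_{t\le u}\|B_t\|\le2\sqrt{du}$ for both $u=t_-$ and $u=t_+$, and that Lemma 19(1) holds. It depends only on $B$ and has probability at least $1-e^{-cd}$. On $\Omega$,

$$\|(y_t-\phi(z_t),w_t)\|\le\sqrt2\,\sigma\|B_t\|\le D/2\qquad(t\le t_-),$$

$$\|(y_t+\phi(z_t),w_t)\|\ge20D-\sqrt2\,\sigma\|B_t\|\ge4D\qquad(t\le t_+).$$

By (8), the drift on $\Omega$ is nonnegative at all times and equals $D/8$ up to time $t_-$. Its integral $I_t$ is therefore nonnegative, and $I_t\ge\sigma A$ for $t\ge1$, where

$$A:=\frac D{8\sigma}\min\{t_-,1\}\ \ge\ c\,\min\Big\{\frac{\sqrt d}{\sigma^3m^{3/2}},\ \frac1\sigma\sqrt{\frac dm}\Big\}.$$

Here we used $D\ge c\sqrt{d/m}$, with $c$ independent of $c_0$.

Let $\epsilon'=\max\{\epsilon,1/d\}\le1/10$. The two bounds on $m$ contained in $m\le c_0\kappa$, together with $\sigma\le1$, show that the first term in the minimum is at least $c_0^{-3/2}\epsilon'$. The second is at least $c_0^{-1/2}$. Choose $c_0$ so that $A\ge20\epsilon'$.

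Given $B$, the coordinate $x_t$ has law $N(I_t,\sigma^2t)$. Hence

$$\mathbb E[r(s_t)\mid B]=2\Phi\Big(\frac{I_t}{\sigma\sqrt{1+t}}\Big)-1 .$$

On $\Omega$ this is always nonnegative. For $t\in[1,3]$ it is at least $2\Phi(10\epsilon')-1\ge20\epsilon'/3$, by concavity and $2\Phi(1)-1\ge2/3$. Since $\int_1^3e^{-t}dt\ge3/10$, for large $d$ we obtain

$$v(s_0)\ge2\epsilon'\,\mathbb P(\Omega)-\mathbb P(\Omega^c)>\epsilon'\ge\epsilon .\qquad■$$

### C.3. A rollout exposes few columns

**Proof of Proposition 16** Index the columns of each $\Xi_i$ by $\iota\in\{1,2,3\}^k$. Consider a call whose starting state has $z$ component $a$, whether chosen by the learner or drawn from $\rho$. Say that the call *exposes* column $\iota$ of $\Xi_i$ if, for every $j\le k$,

$$\iota_j\in\{2,3\}\ \text{ when }a_{ij}\ge0,\qquad\iota_j\in\{1,2\}\ \text{ when }a_{ij}<0 .$$

By the choice of $\psi$, the restriction of $\phi$ to $\{z:\|z-a\|_\infty\le1\}$ involves only these columns.

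Define a modified simulator that answers each call after setting to zero all columns which that call does not expose. This leaves the initial state of a call from $\rho$ unchanged. Couple the two simulators using the same randomness. On the event of Lemma 19(2), their drifts agree along the entire trajectory: either $\|w_t\|\ge D$ and both vanish, or only exposed columns are involved.

With $n\le e^{k/100}$ calls, the two transcripts thus agree except with probability $ne^{-cm}$. This is $o(1)$ because $k\le m/\log d$. It suffices to prove the claim for the modified simulator.

In that experiment, the set exposed by the next call depends only on previously exposed columns and on randomness independent of $\Xi$. Condition on all the randomness of the learner and simulator, and on the columns exposed so far. By induction over the calls, the remaining columns are still independent with their original Gaussian law. After the last call, this conditioning fixes $\hat v$.

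Now draw the fresh $z$ and $\xi$ of (7), and fix a call and a block $i$. Suppose that for some $j$, either $a_{ij}\ge0$ and $z_{ij}=-2$, or $a_{ij}<0$ and $z_{ij}=2$. Then the support of $\Psi(z_i)$ avoids every column of $\Xi_i$ exposed by that call. These events are independent over $j$, and each has probability $\Phi(-2)>1/50$. Hence $\phi(z)$ involves only unexposed columns, except with probability

$$nJe^{-k/50}\le d\,e^{-k/100}=o(1).$$

For such $z$, the conditional law of $\phi(z)$ is a centered Gaussian. The state $s_0=(0,z,\xi\phi(z),0)$ is then conditionally independent of $\xi$. Consequently $\xi\,\hat v(s_0)\le0$ with conditional probability at least $1/2$. ■
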